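# Limits of Precision in Quantile Regression of Recurrent Event Risk

Claude

*Autonomous unpublished manuscript*

*Abstract:* The latent risk of recurrent events can be related to $p-1$ baseline covariates by linear quantile regression, and root-$n$ inference has been proposed for the coefficient curves. We determine how short confidence intervals can be when follow-up is bounded and coverage is required over a class of strictly monotone quantile curves with $s$ bounded derivatives. Length is averaged over an interior range of quantile levels. At every interior curve of the class, intervals for a nonconstant coefficient have expected length at least of order $(\log n)^{-ps}$. This exponent is attained when the covariate density and the chance of complete follow-up are bounded below. Indeed, for every $\sigma\in[1,p]$ we construct a dense set of curves at which the optimal length is $(\log n)^{-\sigma s}$, up to constants if $\sigma<p$ and up to powers of $\log\log n$ if $\sigma=p$. One confidence band attains all these rates. Covariate variation can therefore multiply the classical Poisson mixture exponent by $p$, and by no more. The invertibility condition behind the root-$n$ theory fails at every such interior curve.

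## 1. Introduction

Patients with the same chronic disease can differ widely in how often they suffer adverse events. To describe this variation, Ma, Peng, Huang and Fu (2018) extended the multiplicative intensity model of Wang, Qin and Chiang (2001). Each subject's events form a Poisson process scaled by a latent risk $\gamma$, whose conditional quantiles are
$$Q_\gamma(\tau\mid X)=\exp\{X^\top\beta_0(\tau)\},\qquad X\in\mathbb R^p .$$
Their Theorem 2 gives root-$n$ weak convergence of a conditional score estimator of $\beta_0(\cdot)$. It assumes, as condition C3(a), that a certain derivative has a bounded inverse.

Without covariates this is a Poisson mixture problem, for which logarithmic rates are classical (Hengartner, 1997; Roueff and Rydén, 2005). For bounded risks the attainable resolution is $1/\ell_n$, where
$$\ell_n=\log n/\log\log n .$$
Miao et al. (2021) treat Wasserstein loss, and Fathallah (2026) treats growing exposure. For quantile regression with an additively mismeasured response, Hausman et al. (2021) study identification and sieve estimation. These results do not say what the regression structure can achieve for a latent Poisson risk. A single curve $\beta_0$ ties together the mixing distributions at all covariate values, so the one-sample rate need not be a barrier.

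In this work we find the full range of possible rates at a fixed curve. We consider intervals with guaranteed coverage over strictly monotone curves with $s$ bounded derivatives, and average their expected length over interior quantile levels. Under the design conditions of Section 3.3, the optimal length at an interior curve with a nonconstant target lies between $(\log n)^{-ps}$ and $\ell_n^{-s}$, up to constants. Every exponent between $s$ and $ps$ occurs on a dense set. At the best curves, the rate is at least as fast as the $p$th power of the one-sample rate. The slow end of this range is what the mixture literature would suggest. The new results are the lower bound at every curve and the examples that fill the range.

The data reveal the moments of the random vector $\beta_0(U)$, with $U$ uniform, up to a degree of roughly $\log n$. There are roughly $(\log n)^p$ such moments, while the unknown is a function of one variable. Counting them gives the lower bound. The main difficulty is to find one curve on which they all contribute to resolution, at every sample size. We obtain it from a quadratic recurrence, under which polynomials of degree $2^{k/p}$ in the coordinates of the curve reproduce oscillations of frequency $2^k$.

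Several ingredients are borrowed. We bound expected length by two-point comparison, as in Low (1997), and use the curve-by-curve benchmark of Cai, Low and Xia (2013). Perturbations orthogonal to finitely many mixands appear in Roueff and Rydén (2005), and the vertex argument in Lemma 1 is also used by Fathallah (2026). Our band projects a confidence set for the observable law, as do Ignatiadis and Wager (2022). That a Chebyshev curve turns multivariate polynomials into univariate ones of much higher degree is familiar from the Padua points (Bos et al., 2006). There is also a parallel in pluripotential theory. Smooth curves can be nonpluripolar (Diederich and Fornæss, 1982), whereas Gevrey curves of order below $p$ in $\mathbb C^p$ are pluripolar (Coman, Levenberg and Poletsky, 2005; Eroshkin, 2007). We use no result from that theory.

Section 2 gives the model and the criterion. Section 3 presents the band, the construction and the theorems. Sections 4 and 5 contain examples and remarks. All proofs are in the Appendices.

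## 2. The Model

Let $p\ge2$ and $X=(1,\tilde X^\top)^\top\in\mathcal X=\{1\}\times[-1,1]^{p-1}$. Let $C\in(0,\nu^*]$ be the censoring time, and let $U$ be uniform on $(0,1)$ and independent of $(C,X)$. For a curve $\beta=(a,b^\top)^\top:[0,1]\to\mathbb R^p$, put
$$\gamma=\exp\{X^\top\beta(U)\}.$$
Given $(U,C,X)$, the event process $N^*$ is Poisson with mean function $\gamma\mu_0(t)$. Here $\mu_0$ is continuous and $\mu_0(\nu^*)=1$. We observe $n$ independent copies of $\{N^*(\cdot\wedge C),C,X\}$ and write $m=N^*(C)$. The function $\mu_0$ and the law of $(C,X)$ do not depend on $n$ or $\beta$.

Vectors carry the maximum norm, and $\|g\|_s=\max_{0\le r\le s}\|g^{(r)}\|_\infty$. Fix an integer $s\ge1$ and constants $L>\kappa>0$. The class $\mathcal B$ consists of the curves with a Lipschitz $(s-1)$th derivative such that
$$\|\beta\|_s\le L,\qquad x^\top\beta'(\tau)\ge\kappa\quad\text{for all }x\in\mathcal X\text{ and almost all }\tau. \tag{2.1}$$
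Thus $|x^\top\beta|\le B:=pL$. The case $s=1$ corresponds to the Lipschitz condition C2 of Ma et al. (2018). We do not impose their condition C4(a), that the density of $\gamma$ vanish at the ends of its support, because it is incompatible with C2.

Fix an interval $I=[\tau_L,\tau_U]\subset(0,1)$ of positive length, a vector $\xi\ne0$ and a level $\alpha\in(0,1/2)$. The target is $\xi^\top\beta(\tau)$ for $\tau\in I$, such as one coefficient or a conditional quantile of $\log\gamma$. A jointly measurable family of random intervals $\mathcal C(\tau)$ is *honest* if
$$\Pr\nolimits_\beta\{\xi^\top\beta(\tau)\in\mathcal C(\tau)\}\ge1-\alpha\qquad(\beta\in\mathcal B,\ \tau\in I).$$
The optimal length at $\beta_0$ is
$$W_n(\beta_0)=\inf_{\mathcal C\text{ honest}}\int_I E_{\beta_0}|\mathcal C(\tau)|\,d\tau .$$
The procedures in this infimum need only pointwise coverage. They may be tailored to $\beta_0$, and may use $\mu_0$ and the law of $(C,X)$.

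Let $\mathcal B^\circ$ be the set of $\beta\in C^s[0,1]$ for which $\|\beta\|_s<L$, $\min_{x,\tau}x^\top\beta'(\tau)>\kappa$, and $\xi^\top\beta$ is not constant on $I$. It is a nonempty open subset of $C^s[0,1]$, and topological terms refer to that space. Finally, $c$ and $K$ denote positive constants that do not depend on $n$ and may change from line to line.

## 3. Estimation and Inference

### 3.1 A confidence band

Write $(m)_k=m(m-1)\cdots(m-k+1)$. For a subject with complete follow-up,
$$E_\beta\{(m)_k\mid \tilde X=z,\ C=\nu^*\}=R_k(z;\beta):=\int_0^1 e^{k\{a(\tau)+z^\top b(\tau)\}}\,d\tau .$$
Put $\zeta=1/(8p)$ and $D=\lfloor\zeta\ell_n/4\rfloor$. Divide $[-1,1]^{p-1}$ into congruent cubes $Q$ with centers $z_Q$, using $\lceil n^{2\zeta}\rceil$ cubes along each side. Let $\hat R_k(Q)$ be the average of $(m_i)_k$ over the subjects with $\tilde X_i\in Q$ and $C_i=\nu^*$, or zero if there are none. Define
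$$\hat{\mathcal B}=\{\beta\in\mathcal B:\ |\hat R_k(Q)-R_k(z_Q;\beta)|\le n^{-\zeta}\text{ for all }Q\text{ and }1\le k\le D\}.$$
The band at $\tau$ is the smallest interval containing $\{\xi^\top\beta(\tau):\beta\in\hat{\mathcal B}\}$. On $I$, its width is at most a constant times
$$\widehat W_n=\sup_{\beta,\tilde\beta\in\hat{\mathcal B}}\ \sup_{\tau\in I}|\beta(\tau)-\tilde\beta(\tau)|,$$
where $\widehat W_n=0$ if $\hat{\mathcal B}$ is empty. The band uses neither $\mu_0$ nor the law of $(C,X)$.

### 3.2 Construction of the coefficient curves

Fix $\sigma\in[1,p]$. Let $\mathcal A$ be the space of real cosine series $g=\sum_{j\ge0}g_j\cos j\theta$ with
$$\|g\|_{\mathcal A}=\sum_{j\ge0}|g_j|\exp(j^{1/\sigma})<\infty .$$
Since $j^{1/\sigma}$ is increasing and subadditive, $\mathcal A$ is a Banach algebra. Its elements are infinitely differentiable. Set
$$f_k(\theta)=\cos(2^k\theta),\quad A_k=\exp(2^{k/\sigma}),\quad \lambda=\frac4{2^{1/\sigma}-1},\quad \Theta=[\pi/3,2\pi/3].$$
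Then $\|f_k\|_{\mathcal A}=A_k\ge e$, $A_{k+1}\le A_k^2$, $\lambda\ge4$, and $A_{k+1}^\lambda=A_k^{\lambda+4}$.

**Proposition 1.** *For a sufficiently large $M$ and $\epsilon_k=A_k^{-2M}$, there are $w_0,w_1,\ldots\in\mathcal A$ such that, for all $k\ge0$,*
$$2w_k^2-1=w_{k+1}+\epsilon_k(1-w_{k+p}), \tag{3.1}$$
$$\|w_k-f_k\|_\infty\le A_k^{-1},\qquad \epsilon_kA_{k+p}^\lambda\le1/4. \tag{3.2}$$
*Moreover, $w_0'\le-1/2$ on $\Theta$ and $w_0(\Theta)\supset[-1/3,1/3]$.*

Equation (3.1) can be read in two ways. Solved for $w_{k+1}$, it is nearly the double-angle formula, so the frequency doubles at every step. Solved for $w_{k+p}$, it makes each $w_k$ a polynomial in $w_0,\ldots,w_{p-1}$ whose degree doubles only once every $p$ steps.

Let $\chi:[-1/3,1/3]\to\Theta$ be the inverse of $w_0$. With the intercept $a$ of any $\beta\in\mathcal B$ we associate
$$v_0(\tau)=-e^{a(\tau)-L}/4,\qquad \vartheta(\tau)=\chi\{v_0(\tau)\}. \tag{3.3}$$
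Let $\mathcal D_\sigma$ be the set of $\beta\in\mathcal B^\circ$ for which $a\in C^\infty[0,1]$ and
$$b_l(\tau)=r_l\{v_0(\tau)\}+\delta\,w_l\{\vartheta(\tau)\},\qquad l=1,\ldots,p-1, \tag{3.4}$$
for some polynomials $r_l$ and some $\delta>0$. These curves are infinitely differentiable and do not depend on $n$.

### 3.3 Large sample properties

The upper bounds use two regularity conditions.

R1. $\tilde X$ has a density bounded away from zero on $[-1,1]^{p-1}$.

R2. $\Pr(C=\nu^*\mid X)$ is bounded away from zero.

Condition R1 supplies variation in every covariate direction. Condition R2 removes the need to estimate $\mu_0$. Theorem 1 requires neither. All inequalities below hold for all sufficiently large $n$, and the constants in Theorems 1 and 3 may depend on $\beta_0$.

**Theorem 1.** *Let $\beta_0\in\mathcal B^\circ$. Let $d-1$ be the number of covariates that have both infinite support and a coefficient that is nonconstant on $I$, so that $1\le d\le p$. Then*
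$$W_n(\beta_0)\ge c\left\{\frac{\log\log n}{(\log n)^d}\right\}^s .$$
*If $\beta_0$ is real analytic on $I$, then also $W_n(\beta_0)\ge c(\log n)^{-s}$.*

**Theorem 2.** *Under R1–R2,*
$$\inf_{\beta\in\mathcal B}\Pr\nolimits_\beta(\beta\in\hat{\mathcal B})\ge1-n^{-1/4},\qquad \sup_{\beta\in\mathcal B}E_\beta\widehat W_n\le K\ell_n^{-s}.$$
*In particular, the band is honest and $W_n(\beta)\le KE_\beta\widehat W_n$.*

Our main result shows that the same band can be much narrower, and that the exponent $ps$ in Theorem 1 cannot be reduced.

**Theorem 3.** *Assume R1–R2 and let $\sigma\in[1,p]$. The set $\mathcal D_\sigma$ is dense in $\mathcal B^\circ$, and every $\beta_0\in\mathcal D_\sigma$ has the following property.*

*(a) If $\sigma<p$, then*
$$W_n(\beta_0)\asymp E_{\beta_0}\widehat W_n\asymp(\log n)^{-\sigma s}.$$

*(b) If $\sigma=p$, then both $W_n(\beta_0)$ and $E_{\beta_0}\widehat W_n$ lie between*
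$$c\,\frac{(\log\log n)^{s}}{(\log n)^{ps}}\qquad\text{and}\qquad K\,\frac{(\log\log n)^{ps}}{(\log n)^{ps}} .$$

The band does not know $\sigma$, and it retains simultaneous coverage over all of $\mathcal B$. The gain does not come from the extra derivatives of $\beta_0$. By Theorem 1, analytic curves are at the slow end of the range.

Define the exponent $\Gamma_n(\beta)$ by $W_n(\beta)=(\log n)^{-\Gamma_n(\beta)}$.

**Corollary 1.** *Assume R1–R2. For every $\beta\in\mathcal B^\circ$, all limit points of $\Gamma_n(\beta)$ lie in $[s,ps]$. Each number in $[s,ps]$ is the limit of $\Gamma_n(\beta)$ on a dense set of curves. Outside a meager subset of $\mathcal B^\circ$, the set of limit points is the whole interval $[s,ps]$.*

### 3.4 Consequences for root-$n$ inference

The root-$n$ theorem of Ma et al. (2018) concerns one fixed curve and does not assert uniform coverage. The next result addresses that formulation. In our notation, their condition C3(a) concerns the map
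$$\upsilon(\beta)(\tau)=E_{\beta_0}\big[X\Pr\nolimits_\beta\{\log\gamma<X^\top\beta(\tau)\mid m,C,X\}\big].$$

**Corollary 2.** *The following statements hold without R1–R2.*

*(a) Let $\hat\beta_n$ be any estimators and let $0<\rho_n=o\{(\log n)^{-s}\}$. The set of $\beta\in\mathcal B^\circ$ at which $\int_I|\xi^\top(\hat\beta_n-\beta)|\,d\tau=O_P(\rho_n)$ is meager.*

*(b) At no $\beta_0\in\mathcal B^\circ$ does $\upsilon$ have a Fréchet derivative with a bounded inverse in the uniform norm.*

## 4. Examples

### 4.1 Location and location-scale models

Assume R1–R2 and $\beta_0\in\mathcal B^\circ$. Constant slopes give the frailty model of Wang, Qin and Chiang (2001). Then $d=1$, and Theorems 1–2 give $W_n(\beta_0)\asymp\ell_n^{-s}$.

The simulations of Ma et al. (2018) use coefficients that are affine functions of a normal or Student quantile function. If the errors are truncated to a bounded interval, such curves are analytic. When they lie in $\mathcal B^\circ$, Theorem 1 bounds the length below by $c(\log n)^{-s}$ for any design.

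### 4.2 The role of the design

Suppose the target is a conditional quantile of $\log\gamma$ at one covariate value $x$. If all subjects are recruited at $x$, or at any fixed finite set of values, then $d=1$. The length is therefore at least $c\,\ell_n^{-s}$ at every curve in $\mathcal B^\circ$. Under R1–R2, the length at a curve in $\mathcal D_p$ is at most $K\ell_n^{-ps}$. At these curves, spreading the sample is better than concentrating it at the value of interest.

The DURABLE analysis of Ma et al. (2018) has four continuous and three binary covariates. For a bounded design of this type, Theorem 1 applies with $d\le5$.

## 5. Discussion

For the class $\mathcal B$ and under R1–R2, the possible exponents of $\log n$ are exactly the numbers in $[s,ps]$. The quantile regression structure can therefore improve on the Poisson mixture rate, but it cannot yield a power of $n$ for the average length at any curve in $\mathcal B^\circ$.

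These conclusions are asymptotic. The tuning of our band serves the proofs and is not meant for practical sample sizes. The lower bounds average over $I$ and do not exclude shorter intervals at exceptional quantile levels. They also do not contradict consistency of the conditional score estimator.

We have not determined the power of $\log\log n$ in Theorem 3(b). We also do not know whether a randomly generated curve of finite smoothness has limiting exponent $ps$. Unbounded risks and growing follow-up are outside our setting.

## Appendices

### Appendix A: Proof of Proposition 1

Put $q_k=1-f_k^2$ and $\pi_k=2\prod_{i=1}^{p-2}(4f_{k+i}^2)$, where an empty product equals one. The double-angle formulas give
$$f_{k+1}=2f_k^2-1,\qquad q_{k+1}=4f_k^2q_k,\qquad 1-f_{k+p}=q_{k+1}\pi_k,$$
and $\|q_k\|_{\mathcal A}\le A_k^2$. We seek $w_k=f_k(1+q_ku_k)$. For functions of this form,
$$\begin{aligned}
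2w_k^2-1&=f_{k+1}+q_{k+1}(u_k+q_ku_k^2/2),\\
w_{k+1}&=f_{k+1}+q_{k+1}f_{k+1}u_{k+1},\\
1-w_{k+p}&=q_{k+1}\pi_k\{1-f_{k+p}(1+f_{k+p})u_{k+p}\}.
\end{aligned}$$
Hence (3.1) holds if
$$u_k=f_{k+1}u_{k+1}-\tfrac12q_ku_k^2+\epsilon_k\pi_k\{1-f_{k+p}(1+f_{k+p})u_{k+p}\}. \tag{A.1}$$

Consider the Banach space of sequences in $\mathcal A$ with norm $\sup_kA_k^M\|u_k\|_{\mathcal A}$. On its closed unit ball, the three terms on the right of (A.1) have norms and Lipschitz constants bounded respectively by
$$\sup_kA_k^{2-M(2^{1/\sigma}-1)},\qquad \sup_kA_k^{2-M},\qquad \sup_kA_k^{K_p-M},$$
where $K_p$ depends only on $p$. Here we used $A_k\ge e$ and $A_{k+i}\le A_k^{2^i}$. For large $M$, each bound is at most $1/4$. The right side of (A.1) is then a contraction of the unit ball and has a fixed point.

The resulting functions satisfy $\|w_k-f_k\|_{\mathcal A}\le A_k^{3-M}$. This gives (3.2) for large $M$. Since $\|g'\|_\infty\le K\|g\|_{\mathcal A}$, the function $w_0$ tends to $\cos\theta$ in $C^1$ as $M\to\infty$. The last two assertions follow. ∎

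### Appendix B: Proofs of Theorems 1–3

Let $P_\beta$ be the law of one subject's data and let $\mathrm{TV}$ denote total variation distance. Integrals without limits are over $\tau\in[0,1]$.

**Lemma 1.** *Let $\beta_0\in\mathcal B^\circ$, and let $\mathcal O\subset\mathcal B^\circ$ be a neighborhood of $\beta_0$. Let $I_0\subset I$ be a closed interval of positive length on which $\xi^\top\beta_0'$ does not vanish. Suppose $V\subset C(I_0)$ is a linear space of dimension at most $N$ such that, for every $x$ in the support of $X$,*
$$\sum_{k\ge0}\frac{2^k}{k!}\inf_{g\in V}\sup_{I_0}|e^{kx^\top\beta_0}-g|\le n^{-2}. \tag{B.1}$$
*Then there is $\beta_1\in\mathcal O$ with*
$$\|\beta_1-\beta_0\|_\infty\le KN^{-s},\qquad \int_I|\xi^\top(\beta_1-\beta_0)|\ge cN^{-s},\qquad \mathrm{TV}(P_{\beta_0},P_{\beta_1})\le n^{-2}.$$
*Consequently $W_n(\beta_0)\ge c(1-2\alpha-n^{-1})N^{-s}$. The constants do not depend on $n$, $N$ or $V$.*

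*Proof of Lemma 1.* Divide $I_0$ into $2N$ equal intervals. On the $i$th, place a copy $\psi_i$ of a fixed nonzero $\psi\in C_c^\infty(0,1)$, rescaling only its argument. For $t\in[-1,1]^{2N}$ put
$$G_t=\delta_0N^{-s}\sum_it_i\psi_i,\qquad \Psi_t(\tau)=\tau+G_t(\tau).$$
Then $\|G_t\|_s\le K\delta_0$. Inversion and composition with $\beta_0$ are continuous in $C^s$ at the identity. We can therefore fix $\delta_0>0$ such that $|G_t'|\le1/2$ and $\beta_0\circ\Psi_t^{-1}\in\mathcal O$ for all $N$ and $t$.

The equations $\int_{I_0}gG_t'=0$, $g\in V$, define a subspace of $\mathbb R^{2N}$ of dimension at least $N$. Take a vertex $t$ of its intersection with the cube. At least $N$ coordinates of $t$ equal $\pm1$. Otherwise a nonzero vector of the subspace would vanish on all such coordinates, and $t$ could be moved along it in both directions.

For this $t$, drop the subscript and set $\beta_1=\beta_0\circ\Psi^{-1}$. The uniform bound is immediate. Since $\Psi$ maps $I_0$ onto itself,
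$$\int_{I_0}|\xi^\top(\beta_1-\beta_0)|\ge c\int_{I_0}|\Psi^{-1}(\tau)-\tau|\,d\tau=c\int_{I_0}|G|(1+G')\ge cN^{-s}.$$

Given $(m,C,X)$, the law of the event times does not involve $\beta$. It thus suffices to compare the laws of $m$ given $(C,X)$. Write $\mu=\mu_0(C)\le1$ and $\gamma_x=e^{x^\top\beta_0}$. By a change of variable, the two conditional probabilities of $m=j$ differ by
$$\int_{I_0}\frac{(\mu\gamma_x)^j}{j!}e^{-\mu\gamma_x}G'=\sum_{k\ge j}\frac{(-1)^{k-j}\mu^k}{j!\,(k-j)!}\int_{I_0}\gamma_x^kG' .$$
The sum over $j$ of their absolute values is at most $\sum_k(2^k/k!)\,|\int_{I_0}\gamma_x^kG'|$. Orthogonality to $V$ and (B.1) bound this by $n^{-2}$.

The two sample laws are therefore within $1/n$ in total variation. Under $\beta_0$, an honest $\mathcal C(\tau)$ contains both $\xi^\top\beta_0(\tau)$ and $\xi^\top\beta_1(\tau)$ with probability at least $1-2\alpha-1/n$. Integration over $I$ completes the proof. ∎

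**Lemma 2.** *Suppose that $e^{x^\top\beta_0(\tau)}=g_x\{\theta(\tau)\}$ on $I_0$, where $\theta$ is continuous and $\sup_{x\in\mathcal X}\|g_x\|_{\mathcal A}<\infty$. Then (B.1) holds for large $n$ with $N=\lceil(3\log n)^\sigma\rceil$.*

*Proof of Lemma 2.* Let $V$ be spanned by $\cos\{j\theta(\tau)\}$, $0\le j<N$. Truncating the cosine series of $g_x^k$ leaves an error of at most $\|g_x\|_{\mathcal A}^k\exp(-N^{1/\sigma})$. The sum in (B.1) is thus at most $\exp(2\|g_x\|_{\mathcal A})\,n^{-3}$. ∎

*Proof of Theorem 1.* An interval $I_0$ as in Lemma 1 exists because $\xi^\top\beta_0$ is $C^1$ and nonconstant on $I$. The terms of (B.1) with $k>3\ell_n$ sum to at most
$$\sum_{k>3\ell_n}(2e^B)^k/k!=n^{-3+o(1)}.$$

Let $z$ collect the $d-1$ covariates named in the theorem, and let $\bar b$ collect their coefficients. On $I$, the function $e^{kx^\top\beta_0}$ is a constant multiple of $e^{kh}e^{kz^\top\bar b}$. As $x$ ranges over the support of $X$, $h$ ranges over a finite set of functions.

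Put $D'=\lceil\log n\rceil$. Let $V$ be spanned by the functions $e^{kh}\bar b^{\,\mathbf j}$ with $k\le3\ell_n$ and multi-indices $|\mathbf j|<D'$. Its dimension is at most $K\ell_n(\log n)^{d-1}$. For $k\le3\ell_n$, Taylor expansion of $e^{kz^\top\bar b}$ approximates $e^{kx^\top\beta_0}$ from $V$ with error at most
$$e^{2kB}(ekB/D')^{D'}\le e^{2kB}n^{-3}$$
for large $n$, because $\ell_n/D'\to0$. So (B.1) holds, and Lemma 1 gives the first claim.

If $\beta_0$ is analytic, take $I_0=[\tau_0-h_0,\tau_0+h_0]$ with $eh_0$ smaller than the radius of convergence at $\tau_0$. Since $\|\cos\theta\|_{\mathcal A}=e$, the components of $\beta_0(\tau_0+h_0\cos\theta)$ lie in the algebra $\mathcal A$ with $\sigma=1$. The exponentials $g_x$ of their linear combinations then have bounded norms. Lemmas 1–2 give the second claim. ∎

The upper bounds rest on the following approximation lemma.

**Lemma 3.** *Let $\vartheta_1,\vartheta_2:[0,1]\to\Theta$ have Lipschitz $(s-1)$th derivatives, with $\|\vartheta_i\|_s\le L'$ and $\vartheta_i'\ge\kappa'>0$. Suppose that*
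$$\Big|\int\cos j\vartheta_1-\int\cos j\vartheta_2\Big|\le N^{-s-1}\qquad(1\le j<N).$$
*Then $\sup_I|\vartheta_1-\vartheta_2|\le KN^{-s}$, where $K$ depends only on $s,L',\kappa'$ and $I$.*

*Proof of Lemma 3.* We may assume that $N$ is large. Let $F_i$ be the distribution function of $\vartheta_i(U)$. Extend $H=F_1-F_2$ from $[0,\pi]$ to an odd $2\pi$-periodic Lipschitz function. Integration by parts shows that its sine coefficients of order below $N$ are at most $N^{-s-1}$ in absolute value.

Take a Schwartz function $\Lambda$ whose Fourier transform is even, bounded by one, supported in $(-1,1)$ and equal to one near zero. Put $\Lambda_N=N\Lambda(N\cdot)$. Then $\|H*\Lambda_N\|_\infty\le N^{-s}$. The Lipschitz property gives $\|H-H*\Lambda_N\|_\infty\le K/N$, so $\|H\|_\infty\le K/N$.

Fix $\tau\in I$ and put $\theta=\vartheta_1(\tau)$. Since $F_1(\theta)=\tau$ and $\|H\|_\infty\le K/N$, both $F_i$ take values in $(0,1)$ on a neighborhood of $\theta$ of fixed radius. There $F_i=\vartheta_i^{-1}$, so $H$ has $s$ bounded derivatives. Taylor's formula, the vanishing moments of $\Lambda$ and its rapid decay give
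$$|H(\theta)-H*\Lambda_N(\theta)|\le KN^{-s}.$$
Hence $|H(\theta)|\le KN^{-s}$. Finally $\vartheta_1(\tau)=\vartheta_2\{\tau-H(\theta)\}$, which proves the claim. ∎

For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and the Chebyshev polynomials satisfy $|T_j|_1\le3^j$. Expansion in products of Chebyshev polynomials shows that a polynomial in $q$ variables of degree at most $j$, where $j\ge1$, satisfies
$$|P|_1\le K_q^{\,j}\sup_{[-1,1]^q}|P|. \tag{B.2}$$
Define the deterministic set
$$\mathcal N_n(\beta_0)=\Big\{\beta\in\mathcal B:\ \max_{1\le k\le D}\ \sup_{z\in[-1,1]^{p-1}}|R_k(z;\beta)-R_k(z;\beta_0)|\le3n^{-\zeta}\Big\}.$$

*Proof of Theorem 2.* All estimates are uniform in the true curve $\beta_0\in\mathcal B$. There are $O(n^{1/4-2\zeta})$ cubes. By R1–R2 and Chernoff's bound, all of them contain at least $n^{3/4}$ subjects with complete follow-up, except with probability $O(n^{-1})$.

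For $k\le D$, the Lipschitz constant of $R_k(\cdot;\beta)$ is at most $kBe^{kB}=n^{o(1)}$. Its oscillation on a cube is therefore at most $n^{-\zeta}/2$ for large $n$. For a subject with complete follow-up,
$$E\{(m)_k^2\mid\gamma\}=\sum_{j=0}^k\binom kj^2j!\,\gamma^{2k-j}\le\gamma^k(\gamma+k)^k\le n^{\zeta/4+o(1)}.$$
Condition on the $(C_i,X_i)$, apply Chebyshev's inequality, and sum over $k$ and $Q$. This gives
$$\Pr\nolimits_{\beta_0}(\beta_0\notin\hat{\mathcal B})\le O(n^{-1})+n^{-1/2+\zeta/4+o(1)}\le n^{-1/4}.$$
If $\beta_0\in\hat{\mathcal B}$, the oscillation bound shows that $\hat{\mathcal B}\subset\mathcal N_n(\beta_0)$. Hence
$$E_{\beta_0}\widehat W_n\le2\sup_{\beta\in\mathcal N_n(\beta_0)}\sup_I|\beta-\beta_0|+2Ln^{-1/4}. \tag{B.3}$$

For $\beta\in\mathcal N_n(\beta_0)$ and $x\in\mathcal X$, consider $\arccos(-e^{x^\top\beta-B}/2)$ and the same function for $\beta_0$. Since $\cos j\theta=T_j(\cos\theta)$, their cosine moments of order below $D$ differ by at most $3^{D+1}n^{-\zeta}\le D^{-s-1}$. Lemma 3 gives $\sup_I|x^\top(\beta-\beta_0)|\le KD^{-s}$. As $\mathcal X$ spans $\mathbb R^p$, (B.3) completes the proof. ∎

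Write $y=(e^a,b)$ and $y_0=(e^{a_0},b_0)$ for the curves associated with $\beta$ and $\beta_0$. Call a polynomial $P$ in $p$ variables *admissible* if
$$\deg P\le D/3,\qquad |P|_1\le n^{\zeta/8},\qquad \sup_{[0,1]}|P(y_0)|\le2.$$

**Lemma 4.** *For large $n$, every $\beta\in\mathcal N_n(\beta_0)$ and every admissible $P$ satisfy*
$$\int P(y)^2\le K,\qquad \Big|\int P(y)-\int P(y_0)\Big|\le Ke^{-cD}.$$

*Proof of Lemma 4.* Take $D'=\lceil c'\log n\rceil$, with $c'>0$ so small that $K_{p-1}^{D'}\le n^{\zeta/4}$ in (B.2). For $1\le k\le D$, expand $R_k(z;\beta)-R_k(z;\beta_0)$ in powers of $z$ of degree below $D'$. On the cube, the remainder is at most $2e^{2kB}(ekB/D')^{D'}\le n^{-1}$. By (B.2), every coefficient is at most $4n^{-3\zeta/4}$ in absolute value.

The coefficient of $z^{\mathbf j}$ is $k^{|\mathbf j|}/\mathbf j!$ times a difference of moments. For $|\mathbf j|\le D$ we have $\mathbf j!\le D^D\le n^{\zeta/4}$. Thus
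$$\Big|\int e^{ka}b^{\mathbf j}-\int e^{ka_0}b_0^{\mathbf j}\Big|\le4n^{-\zeta/2}\qquad(1\le k\le D,\ |\mathbf j|\le D). \tag{B.4}$$
Applying (B.4) to the monomials of $e^aP(y)^2$ gives
$$e^{-L}\int P(y)^2\le4e^L+4n^{-\zeta/4},$$
which is the first claim.

Since (B.4) excludes $k=0$, we introduce the weight $\Omega(y)=1-(1-e^{-L}e^a)^{\lfloor D/2\rfloor}$. This polynomial is divisible by its first variable and has $|\Omega|_1\le2^D$. It differs from one by at most $Ke^{-cD}$ on both curves. By (B.4), the integrals of $\Omega P$ along the two curves differ by at most $2^{D+2}n^{-3\zeta/8}$, which is $O(e^{-cD})$. By the first claim, removing $\Omega$ changes each integral by at most $Ke^{-cD}$. ∎

*Proof of Theorem 3.*

*Step 1: density.* Smooth curves are dense in $\mathcal B^\circ$. Given one, keep its intercept. The function $v_0$ in (3.3) is smooth with nonvanishing derivative, so each slope is a smooth function of $v_0$. Approximate these functions in $C^s$ by polynomials $r_l$, and take $\delta$ small in (3.4). Since $\mathcal B^\circ$ is open, $\mathcal D_\sigma$ is dense.

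From now on fix $\beta_0\in\mathcal D_\sigma$, together with its $r_l$ and $\delta$. Denote its angle in (3.3) by $\vartheta_0$.

*Step 2: lower bounds.* We have $e^{x^\top\beta_0}=g_x(\vartheta_0)$, where, for $x=(1,z^\top)^\top$,
$$g_x=-4e^Lw_0\exp\Big[\sum_{l=1}^{p-1}z_l\{r_l(w_0)+\delta w_l\}\Big].$$
These functions have bounded norms in $\mathcal A$. Lemmas 1–2 give $W_n(\beta_0)\ge c(\log n)^{-\sigma s}$. The lower bound in (b) follows from Theorem 1. By Theorem 2, both bounds also apply to $E_{\beta_0}\widehat W_n$.

*Step 3: polynomials generated by the recurrence.* Let $\beta\in\mathcal N_n(\beta_0)$, with $v_0$ and $\vartheta$ as in (3.3). Define
$$v_l=\frac{b_l-r_l(v_0)}\delta\quad(1\le l<p),\qquad v_{k+p}=1-\frac{2v_k^2-1-v_{k+1}}{\epsilon_k}\quad(k\ge0).$$
Then $(v_k)$ satisfies (3.1). Moreover $v_k=P_k(y)$ for polynomials $P_k$ that do not depend on $\beta$ or $n$, and $P_k(y_0)=w_k(\vartheta_0)$.

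With $h_k=\log\max(1,|P_k|_1)$, the recurrence gives
$$\deg P_{k+p}\le\max(2\deg P_k,\ \deg P_{k+1}),$$
$$h_{k+p}\le\max(2h_k,h_{k+1})+(2M+2)2^{k/\sigma}.$$
Put $\phi(t)=t^{1/\sigma}$ if $\sigma<p$, and $\phi(t)=t^{1/p}\log(2t)$ if $\sigma=p$. Induction yields
$$\deg P_k\le K2^{k/p},\qquad h_k\le K\phi(2^k). \tag{B.5}$$
For $\sigma<p$, the induction for $h_k$ closes because $2^{p/\sigma}>2$. For $\sigma=p$, the hypothesis $h_i\le K(i+1)2^{i/p}$ gives
$$h_{k+p}\le\{2K(k+2)+2M+2\}2^{k/p}\le2K(k+p+1)2^{k/p}$$
once $K\ge M+1$.

Let $N=2^J$ be the largest power of two such that
$$N^{1/p}\le c_*\ell_n,\qquad \phi(N)\le c_*\log n, \tag{B.6}$$
where $c_*>0$ is a small constant. Then $N\asymp(\log n)^\sigma$ if $\sigma<p$, and $N\asymp\ell_n^p$ if $\sigma=p$. By (B.3), it remains to prove that $\sup_I|\beta-\beta_0|\le KN^{-s}$.

Call a quantity *negligible* if it is $O(N^{-r})$ for every fixed $r$, uniformly in $\beta$ and in the indices involved. Both $A_J^{-1}=\exp(-N^{1/\sigma})$ and $e^{-cD}$ are negligible.

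*Step 4: the competing curve has almost the same image.* For small $c_*$, (B.5) and (3.2) make $P_0,\ldots,P_{J+p}$ admissible. By Lemma 4 and Markov's inequality, the set
$$\mathcal G=\{\tau:\ |v_k(\tau)|\le A_k\text{ for }J<k\le J+p\}$$
has a complement in $[0,1]$ of measure at most $KA_J^{-2}$. On $\mathcal G$, backward induction gives $|v_k|\le A_k$ for all $k\le J+p$, because
$$2v_k^2\le1+A_{k+1}+\epsilon_k(1+A_{k+p})\le2+A_k^2\le2A_k^2 .$$

Put $\eta_k=v_k-w_k(\vartheta)$, so that $\eta_0=0$. Subtracting the two recurrences gives
$$\eta_{k+1}=2\{v_k+w_k(\vartheta)\}\eta_k+\epsilon_k\eta_{k+p}.$$
Fix $\tau\in\mathcal G$ and let $S=\max_{0\le k\le J+p}|\eta_k|A_k^{-\lambda}$. For $0\le k\le J$, (3.2) implies
$$|\eta_{k+1}|\le(4A_k^{1+\lambda}+\tfrac14)S\le\tfrac12A_{k+1}^\lambda S .$$
If $S>0$, the maximum is therefore attained at an index $k\ge J+2$. Since $|\eta_k|\le2A_k$, we obtain $S\le2A_{J+1}^{1-\lambda}$. Consequently
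$$|\eta_k|\le2A_J^\lambda A_{J+1}^{1-\lambda}=2A_{J+1}A_J^{-4}\le A_J^{-1}\qquad\text{on }\mathcal G,\quad 0\le k\le J. \tag{B.7}$$

The Lipschitz constants of $\eta_1,\ldots,\eta_{p-1}$ are bounded independently of $n$ and $\beta$. Every point of $[0,1]$ is within $KA_J^{-2}$ of $\mathcal G$. Hence
$$\sup_{[0,1]}|b_l-r_l(v_0)-\delta w_l(\vartheta)|\le KA_J^{-1},\qquad 1\le l<p. \tag{B.8}$$

*Step 5: recovery of all frequencies below $N$.* For $0\le k<J$ we choose a polynomial $\tilde P_k$ with two properties:

- $\tilde P_k(y)-f_k(\vartheta)$ is negligible on $\mathcal G$;
- $\tilde P_k(y_0)-f_k(\vartheta_0)$ is negligible on $[0,1]$.

If $2^k\ge N^{1/(4p)}$, take $\tilde P_k=P_k$. Both properties follow from (3.2) and (B.7).

If $2^k<N^{1/(4p)}$, the $r$th derivative of $f_k\circ\chi$ is $O(N^{r/(4p)})$ for each $r$. Take its best uniform polynomial approximation on $[-1/3,1/3]$ of degree at most $N^{1/(2p)}$. By Jackson's theorem, a function with a bounded $r$th derivative can be approximated in degree $j\ge r$ with error $O(j^{-r})$ times that bound. The error here is thus $O(N^{-r/(4p)})$ for every $r$, and so is negligible. Let $\tilde P_k$ be this polynomial composed with $P_0$. By (B.2), $|\tilde P_k|_1\le\exp(KN^{1/(2p)})$.

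For $0<i<2^k$ we have
$$\cos\{(2^k+i)\theta\}=2f_k(\theta)\cos i\theta-\cos\{(2^k-i)\theta\}.$$
By induction, each $\cos j\theta$ with $j<N$ equals $\Pi_j(f_0,\ldots,f_{J-1})$, where $\Pi_j$ has degree at most one in each variable and $|\Pi_j|_1\le3^J$. Put $Z_j=\Pi_j(\tilde P_0,\ldots,\tilde P_{J-1})$. Summing the bounds on the $\tilde P_k$ over $k<J$ gives
$$\deg Z_j\le KN^{1/p},\qquad |Z_j|_1\le\exp\{K\phi(N)\},$$
with $K$ independent of $c_*$.

Changing each argument of $\Pi_j$ by at most $\varepsilon$, starting from a point of $[-1,1]^J$, changes its value by at most $3^J\{(1+\varepsilon)^J-1\}$. Since $3^J\le N^2$, the difference $Z_j(y)-\cos j\vartheta$ is negligible on $\mathcal G$. Likewise, $Z_j(y_0)-\cos j\vartheta_0$ is negligible on $[0,1]$. In particular, (B.6) makes every $Z_j$ admissible once $c_*$ is small enough.

By Lemma 4, $\int Z_j(y)-\int Z_j(y_0)$ is negligible. The same lemma and the Cauchy–Schwarz inequality give
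$$\int_{[0,1]\setminus\mathcal G}\{|Z_j(y)|+1\}\le KA_J^{-1}.$$
Therefore $\int\cos j\vartheta-\int\cos j\vartheta_0$ is negligible, uniformly in $j<N$.

*Step 6: conclusion.* By (2.1) and Proposition 1, $\vartheta$ and $\vartheta_0$ satisfy the smoothness and monotonicity assumptions of Lemma 3 with fixed constants. Hence $\sup_I|\vartheta-\vartheta_0|\le KN^{-s}$.

Since $v_0=w_0(\vartheta)$ and $a,a_0$ are bounded, (3.3) gives the same bound for $a-a_0$. Equations (3.4) and (B.8) then give it for the slopes. Together with (B.3) and Theorem 2, this proves the upper bounds. ∎

### Appendix C: Proofs of Corollaries 1–2

Coupling the Poisson counts through the same $U$ gives $\mathrm{TV}(P_\beta,P_{\tilde\beta})\le K\|\beta-\tilde\beta\|_\infty$. We also use the fact that $\mathcal B^\circ$, being open in a Banach space, is a Baire space.

*Proof of Corollary 1.* The first two claims follow from Theorems 1–3. In the definition of $W_n$, all intervals may be intersected with a fixed bounded interval containing every possible target value. The coupling bound then shows that $W_n$ is continuous for each $n$.

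For a nonempty open interval $O\subset(s,ps)$ with rational endpoints and an integer $k\ge3$, the set
$$\bigcup_{n\ge k}\{\beta\in\mathcal B^\circ:\Gamma_n(\beta)\in O\}$$
is therefore open. It is dense by Theorem 3. On the intersection of these countably many sets, every point of $[s,ps]$ is a limit point of $\Gamma_n$. ∎

*Proof of Corollary 2.* (a) Choose $\rho_n'$ with $\rho_n=o(\rho_n')$ and $\rho_n'=o\{(\log n)^{-s}\}$. Put
$$\mathcal L_n(\beta)=\min\Big\{1,\ \frac1{\rho_n'}\int_I|\xi^\top(\hat\beta_n-\beta)|\Big\}.$$
The set in question is contained in the union of the closed sets
$$\mathcal F_k=\{\beta\in\mathcal B^\circ:\ E_\beta\mathcal L_n(\beta)\le1/4\text{ for all }n\ge k\}.$$
Suppose some $\mathcal F_k$ has an interior point. Then it contains a neighborhood $\mathcal O$ of a polynomial curve $\beta_0$. For large $n$, the analytic case in the proof of Theorem 1 supplies $\beta_1\in\mathcal O$ with $\int_I|\xi^\top(\beta_1-\beta_0)|\ge\rho_n'$ and sample laws within $1/n$ in total variation.

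The triangle inequality gives $\mathcal L_n(\beta_0)+\mathcal L_n(\beta_1)\ge1$. Hence
$$\tfrac12\ge E_{\beta_0}\mathcal L_n(\beta_0)+E_{\beta_1}\mathcal L_n(\beta_1)\ge1-1/n,$$
a contradiction. So each $\mathcal F_k$ is nowhere dense.

(b) If the outer expectation defining $\upsilon(\beta)(\tau)$ is taken under $\beta$ instead of $\beta_0$, it equals $\tau EX=\upsilon(\beta_0)(\tau)$. The integrand is bounded by one, so
$$\|\upsilon(\beta)-\upsilon(\beta_0)\|_\infty\le2\,\mathrm{TV}(P_\beta,P_{\beta_0}).$$
The proof of Theorem 1 supplies curves $\beta_n\to\beta_0$ uniformly, with $\|\beta_n-\beta_0\|_\infty\ge c(\log n)^{-ps}$ and $\mathrm{TV}(P_{\beta_n},P_{\beta_0})\le n^{-2}$. A Fréchet derivative $\dot\upsilon$ would therefore satisfy
$$\|\dot\upsilon(\beta_n-\beta_0)\|_\infty=o(\|\beta_n-\beta_0\|_\infty).$$
This excludes a bounded inverse. ∎
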